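\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Pp}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fe}{\mathfrak e}
\newcommand{\ff}{\mathfrak f}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{A}

\begin{document}

\title{Identifiability of $N$ Finite Alphabet Sources from $N$ Observations of a Single Linear Mixture}
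\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations of one linear mixture are needed to identify $N$ sources over a known finite alphabet, together with their unknown mixing weights. For weights outside an explicit null set, we characterize identifiability by a geometric condition on the sources. We then prove that random sources satisfy this condition with probability at least $1-Ce^{-cT}$ for every sample size $T\ge N$, with constants that do not depend on $N$. The alphabet is an arbitrary finite set of reals. The sources may be non-stationary, dependent in time and locally dependent on each other, which covers Markov chains with positive transition probabilities. The sample size is optimal: with $N-1$ observations and uniformly drawn weights, identifiability has exponentially small probability. In the same model the criterion of Behr and Munk needs a number of observations that is exponential in $N$. When the weights are not required to be positive or to sum to one, the threshold is exactly $N+1$.
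\end{abstract}

\begin{IEEEkeywords}
Blind source separation; finite alphabet; single mixture; sample size; Markov processes; random lattices
\end{IEEEkeywords}

\section{Introduction}

\subsection{Problem description}

This work concerns the amount of data needed for blind source separation (BSS) when the sources take values in a known finite set $\Omega=\{\omega_1<\dots<\omega_k\}\subset\R$, $k\ge2$. Such sources arise as symbol streams in digital communication and as copy number profiles of tumor clones. One observes
\begin{equation}\label{model}
x=aS,
\end{equation}
where the row vector $a\in\R^N$ of mixing weights and the source matrix $S\in\Omega^{N\times T}$ are both unknown. The rows $S_{n\cdot}$ are the sources, and the column $S_{\cdot t}$ holds their values at time $t$.

Behr and Munk \cite{BM} recover $(a,S)$, for positive weights that sum to one, when $S$ is \emph{separable}. This means that each of the $N$ vectors $\omega_1\one+(\omega_2-\omega_1)e_n$ is a column of $S$. For Markov sources they deduce a failure probability that decays exponentially in $T$. The rate, however, is governed by the waiting time for particular elements of $\Omega^N$. For independent uniform entries their bound is $N(1-k^{-N})^T$, which becomes informative only when $T$ is about $k^N\log N$. Their rank argument excludes only $T\le N-2$.

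We close this gap for almost all weights. Our main result, Theorem \ref{main}, shows for every alphabet and a large class of dependent sources that identifiability sets in exactly at $T=N$. From there on the failure probability is at most $Ce^{-cT}$, uniformly in $N$. Some weights have to be excluded from such a statement, since there are weights for which exponentially many observations are necessary (Example \ref{ex:special}).

\subsection{Related Work}

Talwar, Viberg and Paulraj \cite{TVP} obtain identifiability of binary sources when all possible columns occur, up to sign. The separability condition of \cite{BM} asks for only $N$ prescribed columns, and it underlies the statistical theory in \cite{BHM,BM2}. Kueng and Tropp \cite{KT} recover a binary factor from many mixtures under a condition that requires $T$ to be of order $N^2$. The closest work to ours is that of Slawski, Hein and Lutsik \cite{SHL}. For $\Omega=\{0,1\}$ and at least $N-1$ mixtures, they relate uniqueness to the condition called A\ref{A1} below. They note that it holds with high probability for independent uniform entries when $T\ge N+C$, with an unspecified constant $C$. For a single binary mixture, (\ref{model}) is a real version of the hidden subset sum problem \cite{NS,CG}. Lemma \ref{rowspace} adapts the idea of Nguyen and Stern \cite{NS} to read off the row space of $S$ from the linear relations among the observations.

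The probabilistic input of \cite{SHL} is the theorem that the span of $N$ uniform sign vectors of length $T$ usually contains no sign vectors except these and their negatives. Odlyzko \cite{Od} proved this for $N\le T-10T/\log T$, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} for $N\le T-C$. A preprint of Irmatov \cite{Ir} states it for $N\le T-1$. These results give the exact exponent of the failure probability, which we do not, but they concern independent uniform binary entries. Proposition \ref{key} treats codimension one for all alphabets and for dependent, non-uniform entries. Even for independent uniform entries, a union bound based on the sharp singularity asymptotics of Hu, Song and Wu \cite{HSW} does not give it. Their error term $N^{1+\varepsilon}k^{-N}$ is too large to be summed over $k^N$ candidate vectors.

Our proof borrows several tools. The comparison with a lazy random vector goes back to Hal\'asz \cite{Ha} and to \cite{KKS}, and we use the sumset form of Tao and Vu \cite{TV}. Nguyen and Wood \cite{NW} found the limiting law of the cokernel of an $N\times(N+1)$ matrix with i.i.d.\ integer entries. From them we take the argument that the rank is unlikely to drop twice modulo the same large prime. Sorting homomorphisms by a subgroup that contains most of their entries follows Wood \cite{Wo}. Our bound on $\|S^{-1}\|$ adapts the method of Rudelson and Vershynin \cite{RV}, with random rounding as in \cite{Li,Ti}. The main new step is Lemma \ref{structure}. It carries out the comparison for dependent columns, simultaneously for all primes and for all moduli up to exponential size.

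\subsection{Organisation of the paper}

Section \ref{sec:problem} fixes the model, and Section \ref{sec:char} characterizes identifiability for generic weights. Section \ref{sec:random} contains the main theorem and derives it from three lemmas. Sections \ref{sec:multi}--\ref{sec:unknown} treat several mixtures, unrestricted weights and an unknown number of sources. Section \ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

Let $N\ge2$. As in \cite{BM}, we first take the weights from
\[
\cA=\{a\in\R^N:\ 0<a_1<\dots<a_N,\ a\one=1\},
\]
where $\one$ is the column vector of ones. We write $[u,S]$ for the matrix $S$ with an additional first column $u$, and $\Q(\Omega)$ for the field generated by $\Omega$.

\begin{definition}
A pair $(a,S)\in\cA\times\Omega^{N\times T}$ is \emph{identifiable} if no other pair in $\cA\times\Omega^{N\times T}$ has the same mixture $aS$. A vector $a\in\R^N$ is \emph{generic} if its entries are linearly independent over $\Q(\Omega)$.
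\end{definition}

The field $\Q(\Omega)$ is countable, so Lebesgue almost every $a\in\cA$ is generic. For generic $a$ the map $s\mapsto as$ is injective on $\Omega^N$, which is the condition $ASB(a)>0$ of \cite{BM}. Genericity will be required only of the true weights. Competing pairs are unrestricted.

\begin{example}\label{ex:special}
Let $\Omega=\{0,1\}$ and $N\ge4$. Let $a,\tilde a\in\cA$ be proportional to
\[
(1,2,\dots,2^{N-3},\,2^N,\,2^{N+2})\quad\text{and}\quad(1,2,\dots,2^{N-3},\,2^N+1,\,2^{N+2}-1).
\]
Both satisfy $ASB>0$, and they have the same normalizing constant. Unless the first $N-2$ entries of $s\in\Omega^N$ are all equal, the binary number they represent can be changed by $\pm1$, so that $as=\tilde a\tilde s$ for some $\tilde s\in\Omega^N$. For independent uniform entries, $(a,S)$ is therefore identifiable with probability at most $T2^{3-N}$.
\end{example}

\section{A Geometric Characterisation of Identifiability}\label{sec:char}

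For generic weights the following property of the sources is decisive.

\begin{assum}\label{A1}
The rows of $S$ are affinely independent, and their affine hull contains no other element of $\Omega^T$.
\end{assum}

\begin{theorem}\label{char}
Let $a\in\cA$ be generic and $S\in\Omega^{N\times T}$. Then $(a,\Pi S)$ is identifiable for every permutation matrix $\Pi$ if and only if A\ref{A1} holds.
\end{theorem}

The proof rests on the fact that one generic mixture already determines the row space.

\begin{lemma}\label{rowspace}
Let the columns of $A\in\R^{P\times N}$ be linearly independent over $\Q(\Omega)$. Suppose that $AM=\tilde A\tilde M$, where $\tilde A$ is real and $M,\tilde M$ have entries in $\Q(\Omega)$. Then the row space of $M$ is contained in that of $\tilde M$.
\end{lemma}

Both statements are proved in Appendix \ref{app:char}.

\begin{remark}\label{rem:sep}
Separability implies A\ref{A1}. Indeed, for separable $S$ the matrix $[\one,S]$ has rank $N$. If $w\one=1$ and $wS\in\Omega^T$, then $\omega_1+(\omega_2-\omega_1)w_n\in\Omega$ for all $n$. Hence each $w_n$ is zero or at least one, and $w$ is a coordinate vector.

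For generic weights, Theorem \ref{char} thus contains \cite[Theorem IV.1]{BM}. For other weights that theorem has to be read as uniqueness among separable pairs, which is how it is restated in \cite[Theorem 2.1]{BM2}. For instance, take $\Omega=\{0,1\}$, $S=I_4$ and $a=(1,4,10,12)/27$. Then $ASB(a)>0$, but every observation is also a subset sum of $(1,3,9,14)/27$.
\end{remark}

\section{Identifiability for Mixtures of Stochastic Processes}\label{sec:random}

Now let $S$ be random. We fix $\delta>0$ and an integer $\chi\ge1$, and make two assumptions.

\begin{assum}\label{A2}
Given all other entries of $S$, each entry takes each value in $\Omega$ with probability at least $\delta$.
\end{assum}

\begin{assum}\label{A3}
The entries of each column can be divided into at most $\chi$ classes such that the entries of any one class are conditionally independent given all the remaining entries of $S$.
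\end{assum}

Both assumptions are preserved when we condition on some columns and consider the others.

\begin{example}[Markov models]
Let the sources be independent Markov chains whose initial and transition probabilities are at least $p_*>0$. They need not be homogeneous or identically distributed. Then A\ref{A2} and A\ref{A3} hold with $\delta=p_*^2$ and $\chi=1$. This includes the source models simulated in \cite{BM}.

More generally, start in the same way and let the columns form a Markov chain with kernel $\prod_np_n(s'_n\mid s)$, where $p_n\ge p_*$. Suppose that each $p_n$ depends on at most $r$ coordinates of $s$, and that each coordinate enters at most $r$ of the $p_n$. Then one can take $\delta=p_*^{r+1}$ and, by greedy coloring, $\chi=r^2$.
\end{example}

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $\Omega$, $\delta$ and $\chi$, such that the following holds under A\ref{A2} and A\ref{A3}.
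\begin{enumerate}
\item[(i)] If $T\ge N$, then
\[
\Pp\big((a,S)\text{ is identifiable for all generic }a\in\cA\big)\ \ge\ \Pp(\text{A\ref{A1} holds})\ \ge\ 1-Ce^{-cT}.
\]
\item[(ii)] If $T\le N-1$, and $a$ is uniform on $\cA$ and independent of $S$, then
\[
\Pp\big((a,S)\text{ is identifiable}\big)\le Ce^{-cN}.
\]
\end{enumerate}
\end{theorem}

In comparison, under A\ref{A2} the matrix $S$ is separable with probability at most $T(1-\delta)^N$. So separability requires exponentially many observations throughout this class of sources.

We say that an event holds \emph{with high probability} if it fails with probability at most $Ce^{-cN}$. Constants $c,C>0$ may change from line to line. They depend on $\Omega,\delta,\chi$ and on other fixed parameters such as $\varepsilon$, but not on $N$ or on the law of $S$. In proving such bounds we may assume that $N$ is large. Part (i) will follow from the next statement.

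\begin{proposition}\label{key}
Assume A\ref{A2}, A\ref{A3} and $T=N$, and fix $u\in\Omega^N\setminus\{0\}$. With high probability, uniformly in $u$, the matrix $S$ is invertible and every $w$ with $w[u,S]\in\Omega^{N+1}$ has at most one nonzero entry.
\end{proposition}

The proof is arithmetic. Let $K$ be a number field of degree $D$, with ring of integers $\cO$. We call an alphabet $\Omega\subset K$ \emph{normalized} if the $\cO$-module generated by $\Omega-\Omega$ is $\cO$. For rational alphabets one may think of $K=\Q$ and $\cO=\Z$ throughout. For a normalized alphabet we fix a positive integer $\ell_0$ with $\ell_0\Omega\subset\cO$, and define vectors in $\cO^N$ by
\begin{equation}\label{defX}
X_0=\ell_0u,\qquad X_t=S_{\cdot t}-u\quad(1\le t\le N).
\end{equation}
In the following three lemmas we assume A\ref{A2}, A\ref{A3} and $T=N$. The first two will show that a vector $w$ as in Proposition \ref{key} has small size and small denominator. The third shows that this is impossible unless $w$ is trivial.

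\begin{lemma}\label{inverse}
Let $\Omega\subset\Cc$ and $\varepsilon>0$. With high probability $S$ is invertible and $\|S^{-1}\|\le e^{\varepsilon N}$.
\end{lemma}

\begin{lemma}\label{index}
Let $\Omega$ be normalized and $\varepsilon>0$. With high probability $\Lambda=\cO X_0+\dots+\cO X_N$ has index at most $e^{\varepsilon N}$ in $\cO^N$.
\end{lemma}

\begin{lemma}\label{sums}
Let $\Omega$ be normalized. There is $\varepsilon_0>0$ such that, with high probability, every $w\in K^N$ with at least two nonzero entries and $wS\in\Omega^N$ satisfies
\[
\big|\{wy:\ y\in\{-1,0,1\}^N\}\big|>e^{\varepsilon_0N}.
\]
\end{lemma}

The proofs are given in Appendices \ref{app:inverse}, \ref{app:index} and \ref{app:sums}, respectively.

\begin{IEEEproof}[Proof of Proposition \ref{key}]
First let $\Omega$ be normalized and $w\in K^N$. Put $\varepsilon=\varepsilon_0/(3D)$. We apply Lemmas \ref{index} and \ref{sums}, and we apply Lemma \ref{inverse} to the image of $S$ under each of the $D$ embeddings $\iota:K\to\Cc$. Suppose that $w[u,S]\in\Omega^{N+1}$. Then $w\Lambda\subset\cO$, so $Iw\in\cO^N$, where $I\le e^{\varepsilon N}$ is the index of $\Lambda$. Moreover $\|\iota(w)\|\le C\sqrt Ne^{\varepsilon N}$ for every $\iota$. For $y\in\{-1,0,1\}^N$, the number $Iwy$ therefore lies in $\cO$ and has all conjugates bounded by $CNe^{2\varepsilon N}$. There are at most $(CNe^{2\varepsilon N})^D<e^{\varepsilon_0N}$ such numbers. By Lemma \ref{sums}, $w$ has at most one nonzero entry.

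Any alphabet in a number field can be normalized by scaling, because the fractional ideal generated by $\Omega-\Omega$ becomes principal in a finite extension. Scaling does not affect the assertion.

Finally, let $\Omega\subset\R$ be arbitrary. Consider the $\Q$-algebra generated by $\Omega$ and by the inverses of all nonzero numbers $z_1z_2-z_3z_4$ with $z_i\in\Omega\cup\{0,1\}$. It is finitely generated, so its quotient by a maximal ideal is a number field. The quotient map $\varphi$ sends none of these numbers to zero. In particular it is injective on $\Omega\cup\{0\}$. Hence $\varphi(S)$ satisfies A\ref{A2} and A\ref{A3}, and with high probability the assertion holds for $\varphi(S)$ and $\varphi(u)$.

On this event $\det S\ne0$. Let $v=w[u,S]\in\Omega^{N+1}$. The square matrix formed by $[u,S]$ and $v$ is singular, and so is its image under $\varphi$. Thus $\varphi(v)$ lies in the row space of $\varphi([u,S])$, and so it is a multiple of a single row. Since $\varphi$ preserves nonzero $2\times2$ minors, $v$ is a multiple of the corresponding row of $[u,S]$. Hence $w$ has at most one nonzero entry.
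\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{key} with $u=\omega\one$, where $\omega$ is a nonzero letter. If $w\one=1$, then $wu\in\Omega$. So for $T=N$ and $N\ge N_0$, condition A\ref{A1} fails with probability at most $e^{-cN}$.

For $T\ge N\ge N_0$ take $\lfloor T/N\rfloor$ disjoint blocks of $N$ columns. If one block satisfies A\ref{A1}, so does $S$. The bound just obtained applies to each block conditionally on all other columns. Hence A\ref{A1} fails with probability at most $e^{-cN\lfloor T/N\rfloor}\le e^{-cT/2}$. For $N<N_0$, Remark \ref{rem:sep} gives the bound $N_0(1-\delta^{N_0})^T$. Together with Theorem \ref{char} this proves (i). Part (ii) is a volume argument, given in Appendix \ref{app:lower}.
\end{IEEEproof}

\section{Multiple Linear Mixtures}\label{sec:multi}

Suppose that we observe $AS$, where $A\in\R^{P\times N}$ satisfies $A\one=\one$ and has columns that are linearly independent over $\Q(\Omega)$. This holds, for example, if one row of $A$ is generic or if $A$ has rank $N$. The sufficiency proof of Theorem \ref{char} uses only Lemma \ref{rowspace}. It shows that under A\ref{A1} the product $AS$ determines $(A,S)$, up to the order of the sources, among all pairs whose mixing matrix has row sums one. The bound of Theorem \ref{main}(i) therefore holds for every $P$.

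\section{Arbitrary Mixing Weights}\label{sec:real}

Dropping the constraints on the weights costs exactly one observation. Call $(a,S)\in\R^N\times\Omega^{N\times T}$ \emph{essentially unique} if every pair in $\R^N\times\Omega^{N\times T}$ with the same mixture arises from it by permuting the sources and, when $\Omega=-\Omega$, changing the signs of some sources and their weights.

\begin{theorem}\label{real}
Assume A\ref{A2}, A\ref{A3} and $T\ge N+1$. With probability at least $1-Ce^{-cT}$, the pair $(a,S)$ is essentially unique for all generic $a\in\R^N$. Here $c,C$ depend only on $\Omega,\delta,\chi$. If $N\ge3$ and $T\le N$, no pair is essentially unique.
\end{theorem}

The proof is given in Appendix \ref{app:real}.

\section{Unknown Number of Source Components}\label{sec:unknown}

A source can always be duplicated and its weight divided between the copies. If the competing pairs are unrestricted, $N$ can thus be identified only as the least number of sources that explains the data. This needs no additional observations.

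\begin{theorem}\label{unknown}
Let $a\in\cA$ be generic and let $S$ satisfy A\ref{A1}. Then $aS$ is not a mixture of fewer than $N$ sources over $\Omega$ with weights summing to one. In particular, in the setting of Theorem \ref{main}(i), with probability at least $1-Ce^{-cT}$ the pair $(a,S)$ is the unique representation with the fewest sources, for all generic $a\in\cA$.
\end{theorem}

This is proved along with Theorem \ref{char} in Appendix \ref{app:char}.

\section{Conclusions}\label{sec:conc}

For generic weights and sources satisfying A\ref{A2} and A\ref{A3}, a single mixture becomes identifiable as soon as the number of observations exceeds the number of free weights. This threshold is the same for every alphabet and every source law in the class.

Our results concern exact data. They provide no efficient algorithm at $T=N$, and we have not determined the best constant $c$. We also do not know whether A\ref{A3} can be omitted.

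\appendices
\section{Proofs}

\subsection{Proofs of Lemma \ref{rowspace} and Theorems \ref{char} and \ref{unknown}}\label{app:char}

\begin{IEEEproof}[Proof of Lemma \ref{rowspace}]
The kernel of $\tilde M$ has a basis of vectors $z$ with entries in $\Q(\Omega)$. For each of them $A(Mz)=0$, and so $Mz=0$. Hence $\ker\tilde M\subset\ker M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{char} and \ref{unknown}]
Assume A\ref{A1}, which is invariant under row permutations. Let $aS=\tilde a\tilde S$, where $\tilde a\one=1$ and $\tilde S$ has $\tilde N\le N$ rows. Then $a[\one,S]=\tilde a[\one,\tilde S]$, and $[\one,S]$ has rank $N$. By Lemma \ref{rowspace}, $\tilde N=N$ and the two row spaces agree. The rows of $\tilde S$ are therefore $N$ distinct points of $\Omega^T$ in the affine hull of the rows of $S$. So they are the rows of $S$ in some order. By affine independence $\tilde a$ is the same rearrangement of $a$. If $\tilde a\in\cA$, the rearrangement is the identity.

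Conversely, suppose that A\ref{A1} fails. If $w[\one,S]=0$ for some $w\ne0$, then adding a small multiple of $w$ to $a$ gives another element of $\cA$ with the same mixture. Otherwise there is $v=wS\in\Omega^T$, with $w\one=1$, that is not a row of $S$. Permute the rows so that $w_1=\max_nw_n>0$. Replace the first row by $v$, and put
\[
\tilde a_1=a_1/w_1,\qquad \tilde a_n=a_n-a_1w_n/w_1\quad(n\ge2).
\]
The mixture is unchanged. The new weights sum to one, and they are positive because $a_n>a_1$ for $n\ge2$. They arise from $a$ by an invertible matrix over $\Q(\Omega)$, so they are generic and hence distinct. Sorting them gives a second pair in $\cA\times\Omega^{N\times T}$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{inverse}}\label{app:inverse}

We begin with a Fourier bound that is used throughout the Appendix. Let $\|y\|_{\mathbb T}$ be the distance from $y$ to $\Z$, and put $\kappa=8\delta/\chi$. For all functions $f_n:\Omega\to\R/\Z$,
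\begin{equation}\label{fourier}
\Big|\E\Big[e^{2\pi i\sum_nf_n(S_{nt})}\ \Big|\ S_{\cdot t'},\,t'\ne t\Big]\Big|
\le\exp\Big(-\kappa\sum_n\max_{\omega,\omega'}\|f_n(\omega)-f_n(\omega')\|_{\mathbb T}^2\Big).
\end{equation}
To see this, choose the class in A\ref{A3} that contributes most to the sum on the right, and condition on all entries outside it. The expectation factorizes. With $y=f_n(\omega)-f_n(\omega')$, A\ref{A2} bounds the $n$th factor by $1-2\delta+2\delta|\cos\pi y|\le1-8\delta\|y\|_{\mathbb T}^2$.

Let $F$ be $\R$ or $\Cc$, of real dimension $r$, and let $\Omega\subset F$. For $w\in F^N$ let $\cL(w,\eta)$ be the supremum of $\Pp(|wS_{\cdot t}-y|\le\eta\mid S_{\cdot t'},\,t'\ne t)$ over $y\in F$, over $t$, and over the values of the other columns.

\begin{lemma}\label{normal}
Assume A\ref{A2} and A\ref{A3}, and let $\Omega-\Omega$ span $F$ over $\R$. Let $S'$ consist of $N-2$ prescribed columns of $S$, and let $\varepsilon>0$. With high probability every unit vector $w\in F^N$ with $wS'=0$ satisfies $\cL(w,e^{-\varepsilon N})\le Ce^{-cN}$.
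\end{lemma}

\begin{IEEEproof}
Choose a real basis $d_1,\dots,d_r\in\Omega-\Omega$ of $F$, and let $\Gamma$ be the lattice of all $y\in F$ with $\operatorname{Re}(yd_i)\in\Z$ for each $i$. By (\ref{fourier}) the conditional expectation of $\exp(2\pi i\operatorname{Re}(zwS_{\cdot t}))$ has modulus at most $\exp(-\kappa'\dist(zw,\Gamma^N)^2)$, for some $\kappa'>0$. Esseen's inequality \cite[Section 7.3]{TVbook} bounds the probability of a ball of radius $\eta$ in $\R^r$ by $C\eta^r$ times the integral of this modulus over $|z|\le1/\eta$. Thus
\begin{equation}\label{esseen}
\cL(w,\eta)\le C\eta^r\int_{z\in F,\ |z|\le1/\eta}\exp\big(-\kappa'\dist(zw,\Gamma^N)^2\big)\,dz.
\end{equation}

By \emph{rounding $w$ with mesh $\eta$} we mean replacing its $rN$ real coordinates, independently and without bias, by neighboring points of $\eta\Z$. The result $w'$ satisfies $\|w'-w\|\le\eta\sqrt{2N}$. For any fixed $S'$ the mean of $\|(w'-w)S'\|^2$ is at most $C\eta^2N^2$. Hence $\|(w'-w)S'\|\le C_*\eta N$ with probability at least $3/4$, for a constant $C_*$.

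\emph{Step 1: kernel vectors are spread out.}
For a unit vector $w$ and a small constant $z>0$ we have $\dist(zw,\Gamma^N)=z$. The modulus above is then bounded away from one, and so $\cL(w,\eta_0)\le1-c_0$ for constants $\eta_0,c_0>0$. Apply Markov's inequality to $\exp(-\|wS'\|^2/\eta_0^2)$ and expose the columns one by one. This gives $c_1>0$ such that, for every fixed $w\ne0$,
\begin{equation}\label{single}
\Pp\big(\|wS'\|\le c_1\sqrt N\|w\|\big)\le e^{-c_1N}.
\end{equation}

Suppose that a unit vector $w$ with $wS'=0$ has fewer than $2\sigma N$ entries of modulus at least $\sigma/\sqrt N$. Round it with mesh $c_2/\sqrt N$, where $c_2=\min(1/4,c_1/(2C_*))$. Each of the other entries becomes nonzero with probability at most $2\sigma/c_2$. So some outcome $w'$ has at most $\sigma'N$ nonzero entries, where $\sigma'=(2+8/c_2)\sigma$, and satisfies $1/2\le\|w'\|\le2$ and $\|w'S'\|\le c_1\sqrt N\|w'\|$. There are at most $(C/\sigma')^{2\sigma'N}$ grid points with such a support size and norm. For a small constant $\sigma$, (\ref{single}) excludes all of them with high probability.

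On this event every unit kernel vector has at least $\sigma N$ entries with modulus between $\sigma/\sqrt N$ and $1/\sqrt{\sigma N}$. Hence there is a constant $c_3>0$ such that
\begin{equation}\label{short}
\dist(w,\Gamma^N)\ge\sigma^{3/2}\|w\|\qquad\text{whenever }wS'=0\text{ and }\|w\|\le c_3\sqrt N.
\end{equation}

\emph{Step 2: kernel vectors stay away from $\Gamma^N$.}
Let $0<\alpha<\sigma^{3/2}c_3$ be small, and put $R=\exp(\kappa'\alpha^2N/4)\le e^N$ and $\eta=\alpha\sqrt N>1$. In this step $C$ does not depend on $\alpha$. Suppose that (\ref{short}) holds, and that some kernel vector satisfies $c_3\sqrt N\le\|w\|\le R$ and $\dist(w,\Gamma^N)\le\eta$. Take one of least norm. Then
\begin{equation}\label{lcd}
\dist(zw,\Gamma^N)\ge\min(\sigma^{3/2}|z|\,\|w\|,\ \eta)
\end{equation}
for $|z|<1$. We have $\Delta\le\|w\|\le2\Delta$ for one of at most $2N$ values $\Delta=2^ic_3\sqrt N$.

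Rounding with mesh $\alpha$ gives $w'$ with $\|w'-w\|\le\sqrt2\eta$ and $\|w'S'\|\le C_*\eta\sqrt N$. For $|z|\le1/\eta$ we have $\dist(zw',\Gamma^N)^2\ge\frac12\dist(zw,\Gamma^N)^2-2$. By (\ref{esseen}) and (\ref{lcd}),
\[
\cL(w',\eta)\le C(\eta/\Delta)^r+CR^{-2}\le C(\eta/\Delta)^r.
\]
Now fix any grid point $w'$ that satisfies this bound. Covering $F$ by cells of diameter $\eta$ shows that the conditional mean of $\exp(-|w'S_{\cdot t}|^2/\eta^2)$ is at most $C\cL(w',\eta)$. Markov's inequality then gives
\[
\Pp(\|w'S'\|\le C_*\eta\sqrt N)\le(C\eta/\Delta)^{r(N-2)}.
\]
The relevant grid points lie within $3\eta$ of a point of $\Gamma^N$ of norm at most $3\Delta$. By volume there are at most $(C\Delta/\sqrt N)^{rN}$ of them. The union bound over $w'$ and $\Delta$ is at most $C^N\alpha^{N-2}R^4$, which is below $e^{-N}$ for a small constant $\alpha$.

So with high probability (\ref{lcd}) holds for all unit kernel vectors and all $|z|\le R$. The lemma follows from (\ref{esseen}), applied with radius $\max(e^{-\varepsilon N},1/R)$.
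\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{inverse}]
Suppose first that $\Omega$ is real, or that it is not contained in a line. Then Lemma \ref{normal} applies. For each $t$ choose a unit vector $w^t$ that annihilates the other columns and is a function of them. With high probability $|w^tS_{\cdot t}|>e^{-\varepsilon N}$ for all $t$. Then $S^{-1}$ exists and has rows $w^t/(w^tS_{\cdot t})$, so its norm is at most $\sqrt Ne^{\varepsilon N}$.

In the remaining case $S$ is a constant multiple of $M+\tau\one\one^\top$, where $M$ has a real alphabet and $\tau$ is zero or not real. If $\tau$ is not real, then $|1+\tau y|\ge|\operatorname{Im}\tau|/|\tau|$ for all real $y$. Hence the identity
\[
(M+\tau\one\one^\top)^{-1}=M^{-1}-\frac{\tau M^{-1}\one\one^\top M^{-1}}{1+\tau\one^\top M^{-1}\one}
\]
gives $\|S^{-1}\|\le CN^2e^{2\varepsilon N}$. Since $\varepsilon$ is arbitrary, the lemma follows.
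\end{IEEEproof}

\subsection{Proof of Lemma \ref{sums}}\label{app:sums}

In this subsection and the next, $\Omega$ is normalized and the $X_t$ are as in (\ref{defX}). The letter $\fp$ denotes a nonzero prime ideal of $\cO$, and $p$ denotes the characteristic of $\cO/\fp$. For $U\subset\cO^N$ put
\[
h(U)=\max\Pp(X_t\in U\mid X_{t'},\,t'\ne t),
\]
with the maximum over $t\ge1$ and over the values of the other columns. This is a deterministic, monotone function of $U$. It also bounds the probability of $X_t\in U$ given only the earlier columns.

A vector $\theta\in G^N$, for an $\cO$-module $G$, is identified with a linear map $\cO^N\to G$. We put $h(\theta)=\max_yh(\theta^{-1}(y))$. Let $Y$ have independent entries, equal to $0$ with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$. The parameter $\mu\le1/4$ is chosen below. Put $g(\theta)=\Pp(\theta Y=0)$. For finite $G$ the Fourier coefficients of $\theta Y$ are nonnegative, so $g(\theta)$ is its largest atom.

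We use two elementary facts. The first is Odlyzko's bound \cite{Od}. A subspace $W$ of codimension $j$ in $(\cO/\fp)^N$ satisfies
\begin{equation}\label{odl}
h(W)\le(1-\delta)^j,\qquad\Pp(Y\in W)\le(1-\mu)^j,
\end{equation}
where $W$ is identified with its preimage in $\cO^N$. Indeed, on $W$ some $N-j$ coordinates determine the others, and not all differences of letters lie in $\fp$. Second, a nonzero minor of order at most $N$, with entries in a fixed finite subset of $\cO$, has norm at most $(CN)^{DN}$. It therefore has at most $N^2$ prime divisors when $N$ is large.

For a character $\xi:G\to\R/\Z$ put $\phi(\xi)^2=\sum_n\|\xi(\theta_n)\|_{\mathbb T}^2$. Let $\rho(\theta)$ be the average of $e^{-\kappa\phi(\xi)^2}$ over all characters.

\begin{lemma}\label{compare}
For every $\gamma\in(0,1)$ there are $\mu\in(0,1/4]$ and $m_0\ge2$ such that, for every finite abelian group $G$ and every $\theta\in G^N$,
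\[
\rho(\theta)\le\gamma g(\theta)+1/b(\theta).
\]
Here $b(\theta)$ is the least order of a subgroup that contains all but at most $m_0$ entries of $\theta$.
\end{lemma}

\begin{IEEEproof}
Put $j=\lceil2/\gamma\rceil$ and $\mu=\min(1/4,\kappa/(40j^2))$. We have $1-\mu+\mu\cos2\pi y\ge\exp(-40\mu\|y\|_{\mathbb T}^2)$. So $g(\theta)$ is at least the average of $e^{-\kappa\phi^2/j^2}$. Let $\nu(r)$ be the proportion of characters in $Z_r=\{\phi\le r\}$. Then
\begin{align*}
\rho(\theta)&=\int_0^\infty\nu(r)\,2\kappa re^{-\kappa r^2}dr,\\
g(\theta)&\ge\int_0^\infty\nu(jr)\,2\kappa re^{-\kappa r^2}dr=\int_0^\infty\nu(r)\,2\kappa rj^{-2}e^{-\kappa r^2/j^2}dr.
\end{align*}
Choose $r_0$ so that $e^{-\kappa r^2}\le\frac\gamma2j^{-2}e^{-\kappa r^2/j^2}$ for $r\ge r_0$. This range contributes at most $\gamma g(\theta)/2$ to $\rho(\theta)$. Take $m_0\ge\max(2,16j^2r_0^2)$.

Let $r<r_0$. Since $\phi$ is subadditive, the $j$-fold sumset $jZ_r$ lies in $Z_{jr}$. Kneser's theorem \cite[Section 5.1]{TVbook} gives $|jZ_r|\ge j|Z_r|-(j-1)|H|$, where $H$ is the stabilizer of $jZ_r$. As $0\in jZ_r$, we have $H\subset Z_{jr}$. If $H$ does not annihilate $\theta_n$, then for uniform $\xi\in H$ the value $\xi(\theta_n)$ is uniform on a nontrivial finite subgroup of $\R/\Z$. So $\|\xi(\theta_n)\|_{\mathbb T}^2$ has mean at least $1/16$, and there are at most $m_0$ such $n$. The other entries lie in the annihilator of $H$, whence $|G|/|H|\ge b(\theta)$. It follows that $\nu(r)\le\nu(jr)/j+1/b(\theta)$. Integrating over $r<r_0$ completes the proof.
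\end{IEEEproof}

Fix a nonzero $d\in\Omega-\Omega$ and put $C_0=|\cO/d\cO|^2$. Let $G$ be a finite quotient of the module $\cO^2$, and let $\theta\in G^N$. By Fourier inversion and (\ref{fourier}), $h(\theta)\le\rho(d\theta)$. Composition with multiplication by $d$ is an endomorphism of the character group whose kernel has order $|G/dG|\le C_0$. Hence $\rho(d\theta)\le C_0\rho(\theta)$. Call $\theta$ \emph{rich} if $\gamma g(\theta)\ge1/b(\theta)$, and note that $\theta=0$ is not rich. Lemma \ref{compare} gives
\begin{equation}\label{dich}
h(\theta)\le2C_0\gamma g(\theta)\quad\text{if $\theta$ is rich},\qquad h(\theta)\le2C_0/b(\theta)\quad\text{otherwise}.
\end{equation}

Now let $w\in K^N$ have more than $m_0$ nonzero entries. Scale it into $\cO^N$, and reduce it modulo a prime that divides none of the nonzero values of $wY$. This preserves $g$, does not decrease $h$ or the largest atom, and gives $b\ge p$. For large $p$ the reduction is rich. Therefore
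\begin{equation}\label{charzero}
h(w)\le2C_0\gamma g(w),\qquad g(w)=\max_y\Pp(wY=y).
\end{equation}

\begin{lemma}\label{structure}
There are $\gamma,\varepsilon_0>0$ such that, with $\beta=e^{-\varepsilon_0N}$, with high probability none of the following exists:
\begin{enumerate}
\item[(a)] a vector $w\in K^N$ with more than $m_0$ nonzero entries, $g(w)\ge\beta$, and $wS_{\cdot t}\in\Omega$ for $1\le t\le N-3$;
\item[(b)] a prime $\fp$ and a rich $\theta\in(\cO/\fp)^N$ with $g(\theta)\ge\beta$ that annihilates $X_1,\dots,X_{N-3}$;
\item[(c)] a quotient $G$ of $\cO^2$ with $|G|\le1/\beta$ and a rich surjection $\theta:\cO^N\to G$ that annihilates $X_1,\dots,X_{N-3}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We choose $\gamma$ first, which fixes $\mu$ and $m_0$, and then $\varepsilon_0\le1/2$. Call an object as in (a), (b) or (c) a \emph{witness}. In (c) we also require that $|G|$ be minimal. Every witness has $g\ge\beta$; in (c) this is because $g(\theta)\ge1/|G|$. So $g\in[\lambda,2\lambda]$ for one of at most $N$ values $\lambda=2^i\beta$. By (\ref{dich}) and (\ref{charzero}) the witness then has $h\le\eta:=4C_0\gamma\lambda$. Fix $\lambda$ and one of the three cases, and let $E$ be the event that such a witness exists.

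Put $m=\lfloor N/2\rfloor$ and $s=N-m$. Let $Y_1,\dots,Y_m$ be independent copies of $Y$, independent of $S$. Say that they \emph{fit} a witness if it annihilates them and if they are linearly independent modulo $2$ in case (a), modulo $p$ in case (b), and modulo each prime divisor of $|G|$ in case (c). At most $N$ primes are involved, and fitting vectors are also independent over $K$. For small $\varepsilon_0$ we have $N(1-\mu)^s\le\beta/2$. Exposing the $Y_i$ in turn and using (\ref{odl}), we find that they fit a given witness with probability at least $(\lambda/2)^m$.

We claim that, for all fixed values of the $Y_i$,
\begin{equation}\label{claim}
\Pp(\text{$S$ has a witness that the $Y_i$ fit})\le C_1^N\eta^{m-3},
\end{equation}
where $C_1$ does not depend on $\gamma$. Given this,
\[
\Pp(E)\le(2/\lambda)^mC_1^N\eta^{m-3}\le C_1^N(8C_0\gamma)^{m-3}(2/\beta)^3\le e^{-N}
\]
for small $\gamma$, and the lemma follows.

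To prove (\ref{claim}) we construct sets $U_t$, $1\le t\le N-3$, that depend only on $X_1,\dots,X_{t-1}$ and on data fixed in advance. Call $t$ a \emph{success} if $h(U_t)\le\eta$ and $X_t\in U_t$. The probability of at least $(N-3)-s=m-3$ successes is at most $2^N\eta^{m-3}$.

\emph{Case (a).}
Fix the values $v_t=wS_{\cdot t}$, in at most $k^N$ ways. Let $U_t$ be the set of $x$ such that $(x+u,v_t)$ lies in the $K$-span of the vectors $(Y_i,0)$, $i\le m$, and $(S_{\cdot t'},v_{t'})$, $t'<t$. For a witness that the $Y_i$ fit, this span lies in the $N$-dimensional space $\{(x,y):wx=y\}$. So $w$ is constant on $U_t$, and $h(U_t)\le\eta$. The span has dimension $m$ at the start and grows whenever $X_t\notin U_t$. This happens at most $s$ times. We obtain the bound $(2k)^N\eta^{m-3}$.

\emph{Case (b).}
Let $M_t=[Y_1,\dots,Y_m,X_1,\dots,X_t]$. Let $\tau\ge1$ be the first $t\le N-3$ for which $M_t$ has smaller rank modulo $\fp$ than over $K$, with $\tau=\infty$ if there is none. If $\tau$ is finite, then $\fp$ divides the first nonzero minor of maximal order of $M_\tau$, in some fixed ordering of the minors. Fix $\tau$ and the position of $\fp$ in the ordered list of prime divisors of this minor. There are at most $N^3$ choices, and after time $\tau$ they determine $\fp$ from the past.

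For $t\le\tau$ let $U_t$ be the intersection of $\cO^N$ with the $K$-span of the columns of $M_{t-1}$. For $t>\tau$ let $U_t$ be the preimage of their span modulo $\fp$. If $t\le\tau$, adjoining a vector of $U_t$ to $M_{t-1}$ cannot raise the rank modulo $\fp$, because that rank already equals the rank over $K$. So $U_t\subset\ker\theta$ for all $t$, and $h(U_t)\le\eta$. Each $t\ne\tau$ with $X_t\notin U_t$ raises the rank modulo $\fp$. That rank starts at $m$ and stays below $N$. Hence $X_t\notin U_t$ for at most $s$ indices, and we obtain the bound $N^32^N\eta^{m-3}$.

\emph{Case (c).}
Since $G\ne0$, it has a simple submodule $G_0\cong\cO/\fp$. Let $\theta'$ be the induced surjection onto $G'=G/G_0$. By minimality $\theta'$ is not rich. So there is a subgroup $B\subset G'$, containing all but at most $m_0$ entries of $\theta'$, such that
\begin{equation}\label{coarse}
h(\theta')\le2C_0/|B|.
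\end{equation}

We first fix $\fp$, $G'$, $B$ and the class of $\theta'$ modulo $B^N$. There are at most $D/\beta$ choices of $\fp$. The module $G'$ is given by a subgroup of index at most $1/\beta$ in $\Z^{2D}$, and the Hermite normal form shows that there are at most $\beta^{-C}$ of these. The group $B$ is generated by $2D$ elements, which leaves at most $\beta^{-2D}$ choices. The class of $\theta'$ has at most $(N/\beta)^{m_0}$ possible values. For small $\varepsilon_0$ this makes at most $2^N$ choices in all.

The $Y_i$ are independent modulo every prime divisor of $|B|$. Hence the map $B^N\to B^m$, $\vartheta\mapsto(\vartheta Y_i)_{i\le m}$, is onto. Since $\theta'$ annihilates the $Y_i$, at most $|B|^s$ choices of $\theta'$ remain. Fix one that satisfies (\ref{coarse}), and put
\[
V=\ker\theta',\qquad U_t=\fp V+\sum_{i\le m}\cO Y_i+\sum_{1\le t'<t}\cO X_{t'}.
\]
As $\theta(V)=G_0$ is annihilated by $\fp$, we have $U_t\subset\ker\theta$ and $h(U_t)\le\eta$. The module $V$ is projective of rank $N$, so $V/\fp V$ has dimension $N$ over $\cO/\fp$. The $Y_i$ are independent in this space, because they are independent in $(\cO/\fp)^N$. All of $X_1,\dots,X_{N-3}$ lie in $V$, so $X_t\notin U_t$ for at most $s$ indices.

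Choose $m-3$ successes. At each of the other $s$ indices we still have $X_t\in V$, and (\ref{coarse}) bounds the conditional probability of this. The total is at most
\[
2^N\,|B|^s\,2^N\eta^{m-3}\,(2C_0/|B|)^s\le(8C_0)^N\eta^{m-3}.
\]
This proves (\ref{claim}) in all three cases.
\end{IEEEproof}

From now on $\gamma,\mu,m_0,\varepsilon_0$ are fixed. Let $\mathcal G$ be the event that the conclusion of Lemma \ref{structure} holds and that, on every set of $m_0$ rows, the first $N-3$ columns of $S$ show all $k^{m_0}$ patterns. The second requirement fails with probability at most $(Nk)^{m_0}(1-\delta^{m_0})^{N-3}$. So $\mathcal G$ holds with high probability.

\begin{IEEEproof}[Proof of Lemma \ref{sums}]
Assume $\mathcal G$, and let $wS\in\Omega^N$, where $w$ has at least two nonzero entries. If it has at most $m_0$ of them, then $w_1\Omega+\dots+w_N\Omega\subset\Omega$. This is impossible, because a sum of two $k$-element sets in a torsion-free abelian group has at least $2k-1$ elements. Hence $w$ has more than $m_0$ nonzero entries, and $g(w)<\beta$ by Lemma \ref{structure}(a). By (\ref{charzero}), $wY$ takes more than $1/\beta$ values.
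\end{IEEEproof}

\subsection{Proof of Lemma \ref{index}}\label{app:index}

\begin{IEEEproof}
For a nonzero ideal $\fb$ let $q(\fb)$ be the least positive integer in $\fb$. Then $|\cO/\fb|\le q(\fb)^D$. The number of ideals with $q(\fb)=q$ is at most the $D$th power of the number of divisors of $q$, and so at most $Cq^{1/4}$.

\emph{Step 1: consequences of $\mathcal G$.}
Assume $\mathcal G$. Let $\theta:\cO^N\to(\cO/\fb)^r$, $r\in\{1,2\}$, be a surjection that annihilates $X_1,\dots,X_{N-3}$. We show that $b(\theta)\ge q(\fb)^r$.

Let the subgroup $B$ contain all but at most $m_0$ entries of $\theta$. Modulo the submodule $\cO B$, the vector $\theta$ has at most $m_0$ nonzero entries. All patterns occur on the corresponding rows, so each of these entries is annihilated by $\Omega-\Omega$, and hence is zero. Thus $B$ generates $(\cO/\fb)^r$ as a module. If $p^i$ exactly divides $q(\fb)$, there is a prime power $\fp^j$ dividing $\fb$ with $q(\fp^j)=p^i$. The ring $\cO/\fp^j$ is local, so the image of $B$ contains a basis of $(\cO/\fp^j)^r$. This basis generates an additive group of order $p^{ir}$. Hence $q(\fb)^r$ divides $|B|$.

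By (\ref{dich}) and parts (b) and (c) of Lemma \ref{structure}, such a $\theta$ satisfies
\begin{align}
h(\theta)&\le2C_0(\beta+1/p)&&\text{if }\fb=\fp\text{ and }r=1,\label{hp}\\
h(\theta)&\le2C_0\,q(\fb)^{-r}&&\text{if }q(\fb)^{2D}\le1/\beta.\label{hb}
\end{align}
Put $\ell=\lceil\varepsilon_1N\rceil$ and $Q=e^{\varepsilon_2N}$. Here $\varepsilon_1>0$ is small, and $\varepsilon_2>0$ is so small that $Q^{4D}\le1/\beta$ and $Q^2(1-\delta)^\ell\le1$.

\emph{Step 2: primes with $p>Q$.}
For large $N$ the vector $X_0$ is nonzero modulo every such prime. For $1\le t\le N$ let $W_t(\fp)$ be the span of $X_0,\dots,X_{t-1}$ modulo $\fp$. Say that $\fp$ is \emph{hit} at time $t$ if $W_t(\fp)$ is a proper subspace and contains $X_t$. A proper $W_t(\fp)$ lies in a hyperplane that contains $X_1,\dots,X_{N-3}$. So on $\mathcal G$, by (\ref{hp}), every hit has $h(W_t(\fp))\le4C_0/Q$. For a prime determined by the earlier columns, a hit with this property has conditional probability at most $4C_0/Q$.

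In particular, with high probability one fixed prime is never hit, and then $X_0,\dots,X_{N-1}$ are independent over $K$. In that case a prime that is hit at a time $t\le N-1$ divides the first nonzero maximal minor of $[X_0,\dots,X_t]$. It thus belongs to a list of at most $N^2$ primes that is known at time $t$. The probability that $\mathcal G$ holds and a listed prime is hit again later is at most $4C_0N^4/Q$. Modulo a prime that is hit at most once, $X_0,\dots,X_N$ span the whole space. Hence, with high probability, the index of $\Lambda$ is finite and has no prime factor above $Q$.

\emph{Step 3: primes with $p\le Q$.}
Let $L_t$ be the intersection of $\cO^N$ with the $K$-span of $X_0,\dots,X_{t-1}$. If these vectors are independent, $\cO^N/L_t$ is projective of rank $N-t$. For $0\le t\le N-2$ let $\fe_t$ be the ideal of all values $f(X_t)$, where $f:\cO^N/L_t\to\cO$ is linear. Let $\fe_{N-1}$ be the ideal generated by all $f(X_{N-1})$ and $f(X_N)$, where $f:\cO^N/L_{N-1}\to\cO$ is linear. Then $\fb\supset\fe_t$ if and only if $L_t+\fb\cO^N$ contains $X_t$, and for $t=N-1$ also $X_N$.

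Suppose that $X_0,\dots,X_{N-1}$ are independent. Then $|\cO/\fe_t|$ is the index of $L_t+\cO X_t$ in $L_{t+1}$ for $t\le N-2$. Likewise $|\cO/\fe_{N-1}|$ is the index of $L_{N-1}+\cO X_{N-1}+\cO X_N$ in $\cO^N$. So the index of $\Lambda$ divides $\prod_t|\cO/\fe_t|$. Let $\ff_t$ be the part of $\fe_t$ composed of primes with $p\le Q$, and put $\zeta_t=q(\ff_t)$. Since $|\cO/\fe_0|\le C$, Step 2 shows that with high probability
\begin{equation}\label{product}
[\cO^N:\Lambda]\le C\prod_{t=1}^{N-1}\zeta_t^D.
\end{equation}

Call $t\in\{1,\dots,N-1\}$ \emph{regular} if $X_0,\dots,X_{t-1}$ are independent and
\[
\Pp(\fb\supset\fe_t\mid X_1,\dots,X_{t-1})\le4C_0^2\,q(\fb)^{-2}\qquad\text{whenever }q(\fb)\le Q^2.
\]
This property depends only on $X_1,\dots,X_{t-1}$. If $\mathcal G$ holds and $X_0,\dots,X_{N-1}$ are independent, then every $t$ is regular. For $t\le N-2$ this follows from $L_t\subset L_{N-2}$ and from (\ref{hb}), applied to the quotient $\cO^N/(L_{N-2}+\fb\cO^N)\cong(\cO/\fb)^2$. For $t=N-1$ we apply (\ref{hb}) to $\cO^N/(L_{N-1}+\fb\cO^N)\cong\cO/\fb$, once for $X_{N-1}$ and once for $X_N$.

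If $\fe_t\ne0$ and $\zeta_t>Q$, then $\zeta_t$ has a divisor $q\in(Q,Q^2]$, since its prime factors are at most $Q$. The ideal $\fb=\ff_t+q\cO$ contains $\fe_t$ and has $q(\fb)=q$. The probability that this happens at some regular $t$ is at most $CN\sum_{q>Q}q^{1/4-2}\le CNQ^{-3/4}$.

Put $\zeta_t'=\zeta_t$ if $t$ is regular, $\fe_t\ne0$ and $\zeta_t\le Q$, and put $\zeta'_t=1$ otherwise. With high probability $\zeta_t'=\zeta_t$ for all $t$. Moreover
\[
\E\big[\sqrt{\zeta_t'}\ \big|\ X_1,\dots,X_{t-1}\big]\le1+C\sum_{q\ge1}q^{1/2+1/4-2}=:C_2,
\]
where $C_2$ does not depend on $\varepsilon_1$ or $\varepsilon_2$. For $t\le N-\ell$ we can do better. By (\ref{odl}), each of the at most $DQ$ primes with $p\le Q$ contains $\fe_t$ with conditional probability at most $(1-\delta)^\ell$. The conditional mean is then at most $1+DQ^{3/2}(1-\delta)^\ell\le1+DQ^{-1/2}$. Hence $\E\prod_t\sqrt{\zeta_t'}\le2C_2^\ell$.

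By Markov's inequality and (\ref{product}), with high probability the index is at most $C(C_2^\ell Q)^{2D}$. This is below $e^{\varepsilon N}$ when $\varepsilon_1$ and $\varepsilon_2$ are small enough.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{main}(ii)}\label{app:lower}

\begin{IEEEproof}
If $T\le N-2$, the rows of $S$ are affinely dependent and no pair is identifiable, as in Appendix \ref{app:char}. Let $T=N-1$, and fix $\varepsilon>0$ with $e^\varepsilon(1-\delta)<1$. For each $t$ apply Lemma \ref{normal} to a unit vector that annihilates $\one$ and the other $N-2$ columns. With high probability every column of $S$ then has distance at least $e^{-\varepsilon N}$ from the span of the other columns of $[\one,S]$. On this event $|\det[\one,S]|\ge e^{-\varepsilon N^2}$.

For $M\in\Omega^{N\times T}$ let $\pi(M)$ be the proportion of $a\in\cA$ for which $(a,M)$ is identifiable. In the coordinates $a_1,\dots,a_{N-1}$, the set $\cA$ has volume $1/(N!\,(N-1)!)$, and the map $a\mapsto aM$ has Jacobian $|\det[\one,M]|$. The mixtures of identifiable pairs with different $M$ form disjoint subsets of $[\omega_1,\omega_k]^{N-1}$. Therefore
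\[
\sum_M\pi(M)\,|\det[\one,M]|\le(N!)^2(\omega_k-\omega_1)^{N-1}.
\]
By A\ref{A2}, $\Pp(S=M)\le(1-\delta)^{N(N-1)}$ for every $M$. Thus
\[
\E\,\pi(S)\le Ce^{-cN}+(1-\delta)^{N(N-1)}e^{\varepsilon N^2}(N!)^2(\omega_k-\omega_1)^{N-1},
\]
and the last term is at most $Ce^{-cN^2}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{real}}\label{app:real}

\begin{IEEEproof}
Let $T\ge N+1$. Consider the property that $S$ has rank $N$ and that every element of $\Omega^T$ in its row space is a multiple of a row. It holds for $S$ if it holds for some block of columns. In a block of $N+1$ columns, given all other columns, the first column is nonzero with probability at least $1-(1-\delta)^N$. We condition on it and apply Proposition \ref{key}. As in the proof of Theorem \ref{main}(i), the property then fails with probability at most $e^{-cT}$ for $N\ge N_0$. For $N<N_0$ it holds whenever all of $\Omega^N$ occurs among the columns, by the sumset argument in the proof of Lemma \ref{sums}. This has probability at least $1-Ce^{-cT}$. In addition, every row contains every letter with probability at least $1-Nk(1-\delta)^T$.

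On these events let $aS=\tilde a\tilde S$ with $a$ generic. By Lemma \ref{rowspace}, $S$ and $\tilde S$ have the same row space. So the rows of $\tilde S$ are nonzero multiples $\lambda_nS_{n\cdot}$ of distinct rows of $S$. Since $\lambda_n\Omega\subset\Omega$, we have $\lambda_n\Omega=\Omega$. Hence either $\lambda_n=1$, or $\lambda_n=-1$ and $\Omega=-\Omega$. The weights are then determined, because the rows are independent.

Now let $N\ge3$ and $T\le N$. If $S$ has rank below $N$, infinitely many weight vectors give the same mixture. Otherwise $S$ is square and invertible. At most $Nk<k^N$ elements of $\Omega^N$ are multiples of a row, so some $v\in\Omega^N$ is not. Replacing a suitable row by $v$ gives an invertible $\tilde S$, and the pair $(aS\tilde S^{-1},\tilde S)$ has the same mixture.
\end{IEEEproof}

\end{document}
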